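# A Finite-Width Slepian Inequality for ReLU Networks and the Adversarial Robustness of Untrained Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Cullina score a feature extractor by composing it with a random linear map, which stands in for an untrained classifier. We prove a comparison between the two. Consider a scalar-output ReLU network whose parameter distribution is invariant under a sign change at each hidden unit, as it is for independent symmetric weights without weight sharing. We show that the network dominates its own tangent map in the supermodular order, at every width, depth and input dimension. Hence, on any continuous feature extractor and in any norm, its distance to the decision boundary is stochastically at least that of the tangent map. For bias-free Gaussian networks, this distance is stochastically nondecreasing in the depth, and the comparison is asymptotically tight on small perturbation sets. For these networks, with $\ell_2$ or $\ell_\infty$ adversaries, input dimension $n_0\to\infty$ and minimum width $N\to\infty$, we obtain two exact limit laws. The first describes the distance to the nearest adversarial example at depth $L=o(\min(n_0^{1/2},N^{1/3}))$. The second describes the Wang–Cullina distance between unit vectors at a fixed angle, for fixed projection dimension and $L=o(N^{1/2})$. That distance decays like $1/L$.

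## 1 Introduction

The best adversarial loss achievable on a two-class distribution is determined by which pairs of examples an adversary can make identical (Bhagoji et al., 2021). Applying this idea to feature vectors gives a robustness measure for feature extractors (Bhagoji et al., 2023), but that measure cannot distinguish between injective extractors. Wang and Cullina therefore compose the extractor with a Gaussian linear map. Their motivation is that such a map should resemble a randomly initialized network built on the same features.

This leaves a basic question open. An untrained ReLU network has many linear pieces, and an adversary can search all the pieces within its budget. How much does the adversary gain from this freedom? The same question lies behind the proposal that adversarial examples are a linear phenomenon (Goodfellow et al., 2015). Existing theory shows that gradient attacks succeed against random networks. To rule out a better attack, one must control the network on the whole perturbation set, and the usual methods require very wide layers or lose a factor at each layer.

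We show that, in distribution, the adversary gains nothing. For sign-symmetric networks with one output, the worst case over any compact set is stochastically no larger than the worst case of the tangent map. The inequality has constant one and no restriction on the size of the network.

**Contributions.**

- Theorem 1 compares a sign-symmetric scalar ReLU network with its tangent map under every nonnegative submodular functional. Decision distances and adversarial losses are covered by Corollary 2.
- For bias-free Gaussian networks with one output, every added layer stochastically increases or preserves the decision distance. A random linear classifier is thus a conservative proxy at every width and depth (Corollary 3).
- For these networks, a single gradient step is asymptotically optimal among all attacks, provided that depth is small relative to width and the perturbation set satisfies the smallness condition (2) below (Theorem 4).
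- We derive the two limit laws described in the abstract, for any norm whose Dvoretzky dimension grows fast enough (Corollaries 5 and 6). The widths may be much smaller or much larger than the input dimension.

## 2 Related Work

**Robustness of Feature Extractors.** Wang and Cullina prove concentration of their distance for linear extractors in $\ell_2$. They treat nonlinear extractors experimentally and leave $\ell_\infty$ guarantees open. Corollary 6 covers both norms for untrained fully connected extractors. Without the projection, the question becomes one of injectivity or stable recovery, studied by Xie (2026) and in arXiv:2612.30696.

**Adversarial Examples in Random Networks.** Gradient attacks were analyzed by Daniely & Schacham (2020) for decreasing widths, by Bubeck et al. (2021) for one hidden layer, and by Bartlett et al. (2021) for small depth and related widths. Montanari & Wu (2023) removed the relation between widths at fixed depth, using Gaussian conditioning. These are upper bounds on the decision distance.

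De Palma et al. (2021) prove lower bounds, up to logarithmic factors, in the infinite-width limit. Lipschitz estimates (Geuchen et al., 2023; Dirksen et al., 2025) also give lower bounds, and for deep networks they require the width to be large relative to the input dimension. Our lower bound holds at all finite widths and depths and has the sharp constant. Our matching upper bound allows polynomially growing depth.

**Comparison Inequalities.** For Gaussian vectors with equal marginals, larger covariances imply a smaller maximum (Slepian, 1962) and, more generally, supermodular ordering (Müller, 2001). This applies to infinitely wide networks, where Mingard et al. (2019) showed that ReLU layers increase the bias toward nearly constant classifiers. Finite networks are not Gaussian processes.

The contraction principle (Ledoux & Talagrand, 1991) does apply at finite width, but it replaces a ReLU by the identity and so loses a factor $\sqrt2$ per layer. We keep its strategy of treating one coordinate at a time and avoid the loss. We also use the sign symmetry of Hanin & Nica (2020) and the classical exchange of a pair for its maximum and minimum (Tchen, 1980). Submodularity of adversarial risk appears in Bungert et al. (2023).

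## 3 Framework

We write $|\cdot|$ for the Euclidean norm, $\sigma(t)=\max(t,0)$, and $\xi$ for a standard Gaussian vector. The relation $U\preceq V$ means that $\Pr[U>t]\le\Pr[V>t]$ for all $t$. Appendix A lists the main symbols.

### 3.1 Measures of Robustness

The adversary is constrained by a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$ and closed balls $B(x,\varepsilon)$. Define
$$\gamma=E\|\xi\|_*,\qquad \beta=\max_{\|v\|\le1}|v|,\qquad k_*=\gamma^2/\beta^2 .$$
The number $k_*$ is the Dvoretzky dimension of the dual norm. For $\ell_2$ on $\mathbb R^{n_0}$, we have $\gamma\sim\sqrt{n_0}$ and $k_*\sim n_0$. For $\ell_\infty$, we have $\gamma=n_0\sqrt{2/\pi}$ and $k_*=2n_0/\pi$.

A continuous score $u$ predicts $+1$ where $u>0$ and $-1$ elsewhere. Its *decision distance* is
$$r_u(x)=\inf\{\varepsilon:\text{the prediction is not constant on }B(x,\varepsilon)\}.$$
For several outputs, the prediction is the index of the largest one. Given a nonincreasing loss $\ell\ge0$ and labels $y=\pm1$, the adversarial loss of a scalar score is
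$$\widetilde L(\varepsilon,P,u)=E_{(x,y)\sim P}\sup_{\tilde x\in B(x,\varepsilon)}\ell(y\,u(\tilde x)).$$
The *collision distance* of a feature extractor $f$ is
$$d_f(x,x')=\inf\{\varepsilon: f(B(x,\varepsilon))\cap f(B(x',\varepsilon))\ne\emptyset\}.$$
Wang and Cullina use $d_{a\circ f}$, where $a(z)=Az$ and $A$ is an independent standard Gaussian matrix with $m$ rows.

### 3.2 Random Networks and Their Tangent Maps

A ReLU network $g:\mathbb R^n\to\mathbb R$ with $H$ hidden units is given by
$$t_i(z)=b_i(z)+\sum_{k<i}w_{ik}\,\sigma(t_k(z))\quad(1\le i\le H+1),\qquad g=t_{H+1},$$
where the $b_i$ are affine. To *flip* a hidden unit $i$ is to negate $b_i$, all its incoming weights $w_{ik}$ and all its outgoing weights $w_{ki}$. A random network is *sign-symmetric* if each flip preserves the distribution of its parameters.

Independent symmetric weights and biases have this property, whatever their scales, tails and connectivity pattern. So do Haar orthogonal layers, and residual blocks $z\mapsto z+V\sigma(Wz)$ with independent symmetric entries.

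For $\delta\in\{0,1\}^H$, let $g^\delta$ be the affine function obtained by replacing each $\sigma(t_k)$ with $\delta_kt_k$. Let $\bar g=g^\delta$ for an independent uniform $\delta$. The *tangent map* at $z_0$ is $g^\delta$ with $\delta$ equal to the activation pattern at $z_0$, where zero preactivations are resolved by independent fair coins. If there are none, it is the first-order Taylor polynomial of $g$.

The tangent map at any fixed point has the law of $\bar g$ (compare Hanin & Nica, 2020). To see this, fix $\delta$. The pattern at $z_0$ equals $\delta$ exactly when every hidden preactivation of $g^\delta$ at $z_0$ has the prescribed sign. Flipping unit $i$ negates the $i$th of these and changes neither the others nor $g^\delta$. Averaging over all flips and coins gives
$$\Pr[\text{pattern}=\delta,\ g^\delta\in\cdot\,]=2^{-H}\Pr[g^\delta\in\cdot\,],$$
and we sum over $\delta$.

A *Gaussian network* is the bias-free network
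$$h_0(z)=z,\qquad h_j(z)=c_j\,\sigma(W_jh_{j-1}(z)),\qquad c_j=\sqrt{2/n_j},\qquad F=a\circ h_L ,$$
with independent standard Gaussian $W_j\in\mathbb R^{n_j\times n_{j-1}}$. We put $N=\min_{1\le j\le L}n_j$. When $m=1$, rotation invariance shows that its tangent map has the law of $z\mapsto\Lambda\,\xi\cdot z$, where $\Lambda\ge0$ is independent of $\xi$ and $E\Lambda^2=1$.

## 4 Comparing a Network with Its Tangent Map

Write $u\vee v$ and $u\wedge v$ for the pointwise maximum and minimum. A functional $\Psi$ on continuous functions is *submodular* if
$$\Psi(u\vee v)+\Psi(u\wedge v)\le\Psi(u)+\Psi(v).$$

**Theorem 1.** *Let $g$ be a sign-symmetric ReLU network with one output. For every measurable submodular $\Psi:C(\mathbb R^n)\to[0,\infty]$,*
$$E\,\Psi(g)\le E\,\Psi(\bar g).$$

*Proof.* Let $g_i$ be the network in which units $1,\dots,i$ apply $\sigma$ and each later hidden unit $k$ multiplies by an independent fair bit $\delta_k$. Then $g_H=g$ and $g_0=\bar g$. We show that $E\Psi(g_i)\le E\Psi(g_{i-1})$.

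Every unit after $i$ is linear in $g_i$, so
$$g_i=u+s\,\sigma(t_i),\qquad g_{i-1}=u+s\,\delta_it_i .$$
Here $u$ is the output with unit $i$ deleted. The scalar $s$ does not depend on the input and is linear in the outgoing weights of unit $i$. Flipping that unit fixes $u$ and negates both $s$ and $t_i$. It therefore turns $g_i$ into
$$g_i'=u+s\min(t_i,0),$$
which has the same law as $g_i$.

Put $v=u+st_i$. If $s\ge0$, then $g_i=u\vee v$ and $g_i'=u\wedge v$. If $s<0$, these roles are exchanged. In both cases
$$\Psi(g_i)+\Psi(g_i')\le\Psi(u)+\Psi(v).$$
The left side has mean $2E\Psi(g_i)$. Since $\delta_i$ is independent of $(u,v)$, the right side has mean $2E\Psi(g_{i-1})$. ∎

### 4.1 Consequences for Robustness

**Corollary 2.** *Let $g$ be as in Theorem 1, and let $f$ be a fixed continuous feature extractor.*

*(a) For every compact set $X$, $\ \max_Xg\preceq\max_X\bar g$.*

*(b) For every input $x$, $\ r_{\bar g\circ f}(x)\preceq r_{g\circ f}(x)$.*

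*(c) For every $P$ and $\varepsilon$, $\ E\widetilde L(\varepsilon,P,g\circ f)\le E\widetilde L(\varepsilon,P,\bar g\circ f)$, with equality at $\varepsilon=0$.*

*(d) For every convex nondecreasing $\Phi:[0,\infty)\to[0,\infty)$,*
$$E\,\Phi\Big(\max_{B(x,\varepsilon)}g-g(x)\Big)\le E\,\Phi\big(\varepsilon\|\nabla\bar g\|_*\big).$$

*Proof.* Let $Su=\max_Xu$. Then $S(u\vee v)=\max(Su,Sv)$ and $S(u\wedge v)\le\min(Su,Sv)$. Every nondecreasing function of $\max_Xu$ is therefore submodular, and likewise every nonincreasing function of $\min_Xu$. This proves (a).

Now take $X=f(B(x,\varepsilon))$. The indicator that the prediction is not constant on $X$ equals
$$\mathbf 1[\max\nolimits_Xu>0]+\mathbf 1[\min\nolimits_Xu\le0]-1,$$
which is submodular. This proves (b).

The worst loss at a labeled example is $\ell(\min_Xu)$ or $\ell(-\max_Xu)$, so integration gives the inequality in (c). Applying Theorem 1 to both $\mathbf 1[u(z)>t]$ and $\mathbf 1[u(z)\le t]$ shows that $g(z)$ and $\bar g(z)$ have the same law. This gives the equality.

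For (d), take $X=B(x,\varepsilon)$ and $\Psi(u)=\Phi(Su-u(x))$. Assume $Su\ge Sv$. If $u(x)\ge v(x)$, the submodular inequality holds term by term. Otherwise its left side is at most $\Phi(Su-v(x))+\Phi(Sv-u(x))$. These two arguments lie between $Sv-v(x)$ and $Su-u(x)$ and have the same sum as those endpoints, so convexity applies. ∎

When $f$ is the identity, (b) says that the true decision distance stochastically dominates the first-order estimate $|g(x)|/\|\nabla g(x)\|_*$ on which DeepFool is based (Moosavi-Dezfooli et al., 2016). Here the gradient is that of the tangent map, and the ratio is infinite if it vanishes.

### 4.2 Relationship Between Different Layers

**Corollary 3.** *Consider a Gaussian network with $m=1$ and arbitrary widths. For every fixed continuous $f$ and every $x$,*
$$r_{a\circ f}(x)\preceq r_{a\circ h_1\circ f}(x)\preceq r_{a\circ h_2\circ f}(x)\preceq\cdots .$$
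*In particular, for every depth $L$ and every $\varepsilon>0$ with $\varepsilon\beta<|x|$,*
$$\Pr[r_{a\circ h_L}(x)<\varepsilon]\le\Pr\big[|\xi\cdot x|<\varepsilon\|\xi\|_*\big]\le\sqrt{\frac2\pi}\,\frac{\varepsilon\gamma}{|x|-\varepsilon\beta}.\tag{1}$$

*Proof.* Condition on $h_j$. Apply Corollary 2(b) with extractor $h_j\circ f$ to the network formed by layer $j+1$ and the readout. Its tangent map has the law of $\Lambda a$. A positive factor $\Lambda$ does not change the decision distance, and $\Lambda=0$ makes it infinite. This proves the chain and the first inequality in (1).

For the second, write $\xi=Zx/|x|+\xi^\perp$. The event implies $|Z|(|x|-\varepsilon\beta)<\varepsilon\|\xi^\perp\|_*$. The variable $Z$ is independent of $\xi^\perp$ and has density at most $1/\sqrt{2\pi}$. Finally, $E\|\xi^\perp\|_*\le\gamma$ by Jensen's inequality. ∎

**Discussion.** The extractor $f$ may be a trained CNN, but weight sharing inside the random network can invalidate the comparison. Let $g(z)=s_1\sigma(wz_1)+s_2\sigma(wz_2)$ with independent uniform signs $s_1,s_2,w$. At $(1,-1)$, the network is positive with probability $1/2$. Its tangent map at $(1,1)$ is positive there with probability $1/8$.

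With $m$ outputs, a change of predicted class changes the prediction of some pairwise difference. Thus (1) remains valid for $m\ge2$ classes after its bounds are multiplied by $\binom m2$.

## 5 Tightness and Layer-by-Layer Limit Laws

From now on, $F=a\circ h_L$ is a Gaussian network with $L\ge1$. Limits are taken along sequences in which $m$ is fixed, while the dimensions, depth, inputs and norm may vary. The notation $o_P(\omega)$ denotes a quantity whose ratio to $\omega$ tends to zero in probability. By homogeneity we take $|x|=1$.

For a compact set $X$ containing $x$ and at least one other point, let
$$\omega=E\max_{z\in X}\xi\cdot(z-x),\qquad\rho=\max_{z\in X}|z-x|,\qquad\theta=\rho+\omega\sqrt{L/N}.$$
Let $T$ be the tangent map of $F$ at $x$, and let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^m$.

**Theorem 4.** *Suppose that*
$$L/N\to0\quad\text{and}\quad L\theta\to0.\tag{2}$$

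*(a) If $m=1$ and $z^*$ maximizes $T$ on $X$, then*
$$\max_XF=T(z^*)+o_P(\omega)=F(z^*)+o_P(\omega).$$

*(b) If $X$ is convex, then for each $\eta>0$, with probability tending to one,*
$$\{p:\ p+\eta\omega\mathbb B\subseteq T(X)\}\ \subseteq\ F(X)\ \subseteq\ T(X)+\eta\omega\mathbb B .$$

The proof is in Appendix B. We follow the gradient attack through the layers and show that it nearly attains the tangent value. By Theorem 1, the optimal attack does no better than that value on average. It therefore cannot do appreciably better with nonvanishing probability. No covering of $X$ is needed, and in (a) the set $X$ can be the image of a ball under any continuous feature extractor.

### 5.1 Distance to the Nearest Adversarial Example

**Corollary 5.** *Suppose that $L=o(\min(k_*^{1/2},N^{1/3}))$. If $m=1$, then*
$$\gamma\,r_F(x)\Rightarrow|Z|,\qquad Z\sim\mathcal N(0,1).$$
*Moreover, a line search in the steepest direction of $T$ for the norm $\|\cdot\|$ finds an adversarial example at distance $(1+o_P(1))\,r_F(x)$.*

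*If $m\ge2$, then $\gamma\,r_F(x)\Rightarrow(Z_{(1)}-Z_{(2)})/\sqrt2$, where $Z_{(1)},Z_{(2)}$ are the two largest of $m$ independent standard Gaussians.*

In this range the first inequality in (1) is asymptotically an equality. The constant $\sqrt{2/\pi}$ in the second cannot be lowered.

### 5.2 Collision Distance of an Untrained Extractor

Let
$$\psi(s)=\int_0^s\Big(1-\frac{\arccos(1-t)}\pi\Big)dt,\qquad0\le s\le2 .$$
This is the arc-cosine correlation map of Cho & Saul (2009), written in terms of one minus the correlation.

**Corollary 6.** *Let $x,x'$ be unit vectors with $s_0=1-x\cdot x'>0$ fixed, and put $s_{j+1}=\psi(s_j)$. If $k_*\to\infty$ and $L=o(\sqrt N)$, then*
$$\frac{2\gamma}{\sqrt{2s_L}}\;d_{a\circ h_L}(x,x')\Rightarrow\chi_m ,$$
*where $\chi_m$ is the length of a standard Gaussian vector in $\mathbb R^m$. The sequence $s_j$ is strictly decreasing, and $\sqrt{2s_j}\sim3\pi/j$.*

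Both corollaries are proved in Appendix C. Setting $L=0$ in the $\ell_2$ formula gives $\chi_m|x-x'|/(2\sqrt{n_0})$, which agrees with the input-space calculation of Wang and Cullina. When $L\to\infty$ within the stated range, the scale becomes
$$\frac{3\pi\,\chi_m}{2L\sqrt{n_0}}\quad\text{in }\ell_2,\qquad\qquad\frac{3\pi\sqrt{\pi/2}\;\chi_m}{2L\,n_0}\quad\text{in }\ell_\infty ,$$
whatever the original angle between the examples.

## 6 Conclusion

For binary decision distances, a random linear map is a conservative substitute for an untrained Gaussian ReLU classifier of any size. Under (2), it also predicts the worst-case score accurately.

The two robustness measures respond differently to untrained layers. The decision distance never decreases in distribution, while the limiting collision distance between unit vectors decreases at every layer. Wang and Cullina observed collision distances that increase with depth in trained CNNs. That trend is opposite to the untrained, fully connected baseline computed here.

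### 6.1 Limitations and Future Work

The random layers must be sign-symmetric, which in general excludes trained weights and shared convolutional filters. The limit laws require bias-free Gaussian weights and fixed $m$. Some depth restriction in Corollary 5 is necessary (Bartlett et al., 2021), but we do not prove that our ranges are optimal. We also do not know whether the factor $\binom m2$ can be removed from the nonasymptotic multiclass bound by comparing with a multiclass linear map.

### Broader Impact Statement

These results provide baselines for interpreting robustness measurements. They do not certify any particular trained model, and the attack that we analyze is already standard.

## References

P. Bartlett, S. Bubeck, and Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. *NeurIPS*, 2021.

A. N. Bhagoji, D. Cullina, V. Sehwag, and P. Mittal. Lower bounds on cross-entropy loss in the presence of test-time adversaries. *ICML*, 2021.

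A. N. Bhagoji, D. Cullina, and B. Y. Zhao. A theoretical perspective on the robustness of feature extractors. *New Frontiers in Adversarial Machine Learning*, 2023.

S. Bubeck, Y. Cherapanamjeri, G. Gidel, and R. Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. *NeurIPS*, 2021.

L. Bungert, N. García Trillos, and R. Murray. The geometry of adversarial training in binary classification. *Information and Inference*, 2023.

Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

A. Daniely and H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. *NeurIPS*, 2020.

G. De Palma, B. Kiani, and S. Lloyd. Adversarial robustness guarantees for random deep neural networks. *ICML*, 2021.

S. Dirksen, P. Finke, P. Geuchen, D. Stöger, and F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695, 2025.

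P. Geuchen, D. Stöger, T. Telaar, and F. Voigtlaender. Upper and lower bounds for the Lipschitz constant of random neural networks. arXiv:2311.01356, 2023.

I. Goodfellow, J. Shlens, and C. Szegedy. Explaining and harnessing adversarial examples. *ICLR*, 2015.

B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 2020.

S. Hayou, A. Doucet, and J. Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

C. Mingard et al. Neural networks are a priori biased towards Boolean functions with low entropy. Preprint, 2019.

A. Montanari and Y. Wu. Adversarial examples in random neural networks with general activations. *Mathematical Statistics and Learning*, 2023.

S.-M. Moosavi-Dezfooli, A. Fawzi, and P. Frossard. DeepFool: a simple and accurate method to fool deep neural networks. *CVPR*, 2016.

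A. Müller. Stochastic ordering of multivariate normal distributions. *Annals of the Institute of Statistical Mathematics*, 2001.

D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 1962.

A. Tchen. Inequalities for distributions with given marginals. *Annals of Probability*, 1980.

Y. Wang and D. Cullina. Evaluating the adversarial robustness of CNNs layer by layer. OpenReview, id 2Gx9KzsaYB.

X. Xie. The injectivity threshold of a Gaussian ReLU layer. arXiv:2610.07492, 2026.

*The information cost of depth in random ReLU networks.* arXiv:2612.30696, 2026.

## A Symbol Description

| Symbol | Description |
|---|---|
| $r_u$, $d_f$ | Decision distance and collision distance |
| $\gamma,\beta,k_*$ | Gaussian width and Euclidean radius of the unit ball of $\lVert\cdot\rVert$, and $\gamma^2/\beta^2$ |
| $g$, $\bar g$ | Sign-symmetric network and its randomly gated affine version |
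| $F$, $T$ | Gaussian network and its tangent map at $x$ |
| $L,N,m$ | Depth, minimum hidden width and number of outputs |
| $\omega,\rho$ | Gaussian width and radius of $X-x$ |
| $\theta,\kappa,\lambda$ | $\rho+\omega\sqrt{L/N}$, $\ \theta/\omega$, and $\theta+1/N$ |

## B Analysis of the Gradient Attack

Assume (2), and put $\kappa=\theta/\omega$ and $\lambda=\theta+1/N$. Then $L\lambda\to0$. Since $x\in X$, we have $\omega\ge\rho/\sqrt{2\pi}$. We may therefore assume that
$$N\ge m,\qquad\theta\le1,\qquad N^{-1/2}\le\sqrt{L/N}\le\kappa\le4.$$

We use three standard inequalities. In the first two, $q\ge2$, the variables take values in $\mathbb R^m$, and $C$ depends only on $q$ and $m$.

- *Rosenthal.* For independent $X_i$,
$$\Big\|\sum X_i\Big\|_{L^q}\le\Big|\sum EX_i\Big|+C\Big(\sum E|X_i|^2\Big)^{1/2}+C\Big(\sum E|X_i|^q\Big)^{1/q}.$$
- *Burkholder.* For martingale differences $X_i$,
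$$\Big\|\max_j\Big|\sum_{i\le j}X_i\Big|\Big\|_{L^q}\le C\Big(\sum\|X_i\|_{L^q}^2\Big)^{1/2}.$$
- *Morrey.* Let $\Sigma=\{s\in\mathbb R^k:s\ge0,\ \sum s_i\le1\}$ and $q>k$. A Lipschitz map $u$ from $\Sigma$ to a Euclidean space satisfies
$$\max_\Sigma|u-u(0)|^q\le C_{k,q}\sum_i\int_\Sigma|\partial_iu|^q .$$
The constant does not depend on the target dimension, because the scalar inequality applies to each unit linear functional of $u$.

### B.1 Revealing the Gradient First

The attack depends on every layer through the gradient. We arrange Gaussian conditioning so that the row space of the Jacobian is revealed first, and the layers are then revealed in forward order.

Take the following independent matrices:

- standard Gaussian $\Xi_j\in\mathbb R^{m\times n_j}$, for $0\le j\le L$;
- standard Gaussian $\widetilde W_j\in\mathbb R^{n_j\times n_{j-1}}$, for $1\le j\le L$;
- diagonal $D_j\in\mathbb R^{n_j\times n_j}$ with independent fair bits on the diagonal, for $1\le j\le L$.

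Let $\mathcal F_j$ be generated by those with index at most $j$. Choose a polar decomposition $\Xi_jD_j=S_jU_j^T$, where $S_j=(\Xi_jD_j\Xi_j^T)^{1/2}$ and $U_j$ has $m$ orthonormal columns. Set
$$W_j=U_j\Xi_{j-1}+(I-U_jU_j^T)\widetilde W_j,\qquad A=\Xi_L .$$
Given all the $D_i$, the $\Xi_i$ with $i\ge j$ and the $\widetilde W_i$ with $i>j$, the matrix $W_j$ is standard Gaussian. Thus $A$ and the $W_j$ are independent standard Gaussian matrices, independent of the $D_j$.

In this appendix $h_j$ denotes the following signed features. Take $\operatorname{sgn}0=1$. Let $E_j$ be diagonal with entries $(2D_{j,ii}-1)\operatorname{sgn}(W_jh_{j-1}(x))_i$, and put
$$h_j(z)=c_jE_j\,\sigma(E_jW_jh_{j-1}(z))=c_jD_j(z)W_jh_{j-1}(z).$$
The diagonal gate $D_j(z)_{ii}$ equals $D_{j,ii}$ when preactivation $i$ has the same sign at $z$ and $x$. Otherwise it equals $1-D_{j,ii}$.

Given the weights, the map $(D_j)_j\mapsto(E_j)_j$ is a bijection. Hence the $E_j$ are uniform and independent of the weights. It follows that $F=Ah_L$ is a Gaussian network, with weights $E_jW_jE_{j-1}$ (where $E_0=I$) and readout $AE_L$. Since $\Xi_jD_jW_j=S_j\Xi_{j-1}$, its tangent map is
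$$T(z)=\Lambda\Xi_0z,\qquad\Lambda=c_LS_L\cdots c_1S_1 .$$

The matrix $(c_jS_j)^2$ is an average of $n_j$ independent matrices with mean $I$ and moments of all orders. For $t\ge-1$ we have $|\sqrt{1+t}-1|\le|t|$ and $|\sqrt{1+t}-1-t/2|\le t^2/2$. Therefore
$$E[c_jS_j]=I+O(1/N),\qquad\|c_jS_j-I\|_{L^q}=O(N^{-1/2}).\tag{3}$$
Together with $E\Lambda^T\Lambda=I$, this gives $E\|\Lambda-I\|_F^2=O(L/N)$. Also,
$$E\max_{z\in X}|\Xi_0(z-x)|\le2m\omega.\tag{4}$$

**Proposition 7.** *Fix $k\ge1$. Let $z_1,\dots,z_k\in X$ be measurable functions of $\Xi_0$, and let $Y=\operatorname{conv}\{x,z_1,\dots,z_k\}$. Then $\max_Y|F-T|=o_P(\omega)$.*

We first deduce the theorem and then prove this proposition.

### B.2 Proof of Theorem 4

**(a)** With probability tending to one, $\Lambda>0$. Then $z^*$ is the almost surely unique maximizer of $\Xi_0z$ on $X$. Proposition 7 gives $F(z^*)=T(z^*)+o_P(\omega)$.

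Let $Q=\max_XT-F(x)$ and $R=\max_XF-F(x)$. Both are nonnegative, and we have just shown that $(Q-R)^+=o_P(\omega)$. Moreover,
$$(Q-R)^+\le Q=\Lambda\max_{z\in X}\Xi_0(z-x).$$
The Gaussian Poincaré inequality gives $EQ^2\le\omega^2+\rho^2=O(\omega^2)$. By uniform integrability, $E(Q-R)^+=o(\omega)$.

Corollary 2(a) gives $ER\le EQ$. Hence
$$E|Q-R|=2E(Q-R)^+-E(Q-R)\le2E(Q-R)^+=o(\omega).$$

**(b)** Let $u_1,\dots,u_k$ be an $\epsilon$-net of the unit sphere of $\mathbb R^m$ that contains the signed coordinate vectors. Apply (a) to each scalar Gaussian network $u_i\cdot F$. The sets $F(X)-F(x)$ and $T(X)-F(x)$ have radius $O_P(\omega)$, with a bound that does not depend on $\epsilon$. Their support functions agree on the net up to $o_P(\omega)$, so they agree on the whole sphere up to $\epsilon\,O_P(\omega)+o_P(\omega)$. Since $T(X)$ is convex and $\epsilon$ is arbitrary, the right inclusion follows.

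For the left inclusion, let $z_i$ maximize $u_i\cdot\Xi_0z$ on $X$, and form $Y\subseteq X$ as in Proposition 7. The support functions of $\Xi_0X$ and $\Xi_0Y$ agree on the net. By (4) and Proposition 7,
$$T(X)\subseteq T(Y)+\tfrac12\eta\omega\mathbb B\quad\text{and}\quad\max_Y|F-T|\le\tfrac12\eta\omega,$$
with limiting probability arbitrarily close to one when $\epsilon$ is small.

On this event, suppose that $p+\eta\omega\mathbb B\subseteq T(X)$. Comparing support functions gives $p+\frac12\eta\omega\mathbb B\subseteq T(Y)$. Triangulate the polytope $T(Y)$, choose a preimage in $Y$ of each vertex, and interpolate. This gives a continuous $\pi:T(Y)\to Y$ with $T\circ\pi=\mathrm{id}$. The map $t\mapsto p+t-F(\pi(t))$ sends $p+\frac12\eta\omega\mathbb B$ into itself. At a Brouwer fixed point, $F(\pi(t))=p$. ∎

### B.3 Proof of Proposition 7

Fix $K_0\ge1$, $K\ge2K_0$ and $q=k+3$. Put $\Delta_j(z)=h_j(z)-h_j(x)$. Call layer $j$ *good* if
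$$|h_j(x)|\ge\tfrac12,\qquad|\Xi_jh_j(x)|\le K,\qquad\max_Y|\Delta_j|\le K\theta,\qquad\max_Y|\Xi_j\Delta_j|\le K\omega .$$
We may assume $K\theta\le1/4$. The following estimate is proved in Section B.4.

**Proposition 8.** *Condition on $\mathcal F_{j-1}$ and suppose that layer $j-1$ is good. For $z\in Y$ and $v\in\mathbb R^{n_{j-1}}$, put*
$$v'=c_jD_j(z)W_jv,\qquad p=\Xi_{j-1}v,\qquad p'=\Xi_jv',\qquad M=|p|+|v|/\kappa .$$
*With $C=C(K,m,q)$,*
$$|E(p'-p)|\le C\lambda M,\qquad\|p'-p\|_{L^q}\le C\sqrt\lambda\,M .$$
*Furthermore, $|v'|^2-|v|^2=R_1+R_2$, where*
$$ER_1=0,\qquad\|R_1\|_{L^{q/2}}\le\frac{C|v|^2}{\sqrt N},\qquad\|R_2\|_{L^{q/2}}\le\frac{2|p|^2}N+C\lambda\kappa^2M^2 .$$

Condition on a value of $\Xi_0$ with $|\Xi_0x|\le K_0$ and $\max_X|\Xi_0(z-x)|\le K_0\omega$. By (4), the excluded values have probability $O(1/K_0)$. Layer $0$ is then good. Let $\tau$ be the first layer that is not good, or $L$ if there is none. This is a stopping time.

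Fix $z\in Y$ and $i\le k$. Define $v_0=z_i-x$, $v_j=c_jD_j(z)W_jv_{j-1}$ and $p_j=\Xi_jv_j$. The quantities
$$M_1=\big\|\max_{j\le\tau}|p_j|\big\|_{L^q},\qquad M_2=\kappa^{-1}\big\|\max_{j\le\tau}|v_j|\big\|_{L^q}$$
are finite. Sum the increments up to time $\tau$, applying Burkholder's inequality to their centered parts. Since $|v_0|\le\kappa\omega$ and $L/N\le\kappa^2$, Proposition 8 gives
$$\big\|\max_{j\le\tau}|p_j-p_0|\big\|_{L^q}\le C\big(L\lambda+\sqrt{L\lambda}\big)(M_1+M_2),$$
$$M_2^2\le\omega^2+2M_1^2+C\big(L\lambda+\sqrt{L/N}\big)(M_1+M_2)^2 .$$
Now $L\lambda\to0$ and $|p_0|\le K_0\omega$. Hence, eventually and uniformly in $z$ and $\Xi_0$,
$$M_1+M_2\le4K_0\omega,\qquad\big\|\max_{j\le\tau}|p_j-p_0|\big\|_{L^q}=o(\omega).$$

Parametrize $Y$ by $z(s)=x+\sum_is_i(z_i-x)$ for $s\in\Sigma$. For almost every $s$, the vector $v_j$ associated with $z(s)$ and $i$ equals $\partial_ih_j(z(s))$. The convention at zero preactivations is immaterial, because a Lipschitz function has zero derivative almost everywhere on its zero set. Morrey's inequality and Fubini's theorem give
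$$\big\|\max_Y|\Delta_\tau|\big\|_{L^q}\le C_kK_0\theta,\qquad\Big\|\max_{z\in Y}|\Xi_\tau\Delta_\tau(z)-\Xi_0(z-x)|\Big\|_{L^q}=o(\omega),\tag{5}$$
where $C_k$ does not depend on $K$.

It remains to bound the probability that layer $\tau$ is not good. We take the four conditions in turn.

1. Unconditionally, $|h_j(x)|^2$ is a product of independent factors with mean $1$ and variances $5/n_i$, $i\le j$. Doob's inequality gives
$$\max_{j\le L}\big||h_j(x)|^2-1\big|=o_P(1).\tag{6}$$
2. Since $\Xi_jh_j(x)=c_jS_j\,\Xi_{j-1}h_{j-1}(x)$, its squared norm is a martingale. The second condition fails with probability at most $K_0^2/K^2$.
3. By (5), the third fails with probability at most $(C_kK_0/K)^q$.
4. By (5) and $K\ge2K_0$, the fourth fails with probability $o(1)$.

If layer $\tau$ is good, then $\tau=L$ and $\Xi_\tau\Delta_\tau=F-F(x)$. Pass to the limit along the sequence, then let $K\to\infty$, and then let $K_0\to\infty$. We obtain
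$$\max_{z\in Y}|F(z)-F(x)-\Xi_0(z-x)|=o_P(\omega).$$
Finally, $T(z)=F(x)+\Lambda\Xi_0(z-x)$ and $\Lambda\to I$ in probability, so (4) completes the proof. ∎

### B.4 Proof of Proposition 8

Drop the index $j$ from $n_j,c_j,D_j,S_j,U_j,W_j$ and $\widetilde W_j$. Write $h=h_{j-1}(x)$ and $\Delta=\Delta_{j-1}(z)$. Let $\xi_i$ be the columns of $\Xi_j$, let $w_i$ and $u_i$ be the rows of $W$ and $U$, and put $r_i=1+|\xi_i|$. Define
$$\phi(w)=(w\cdot v)\,\mathbf 1\big[\operatorname{sgn}(w\cdot h)\ne\operatorname{sgn}(w\cdot(h+\Delta))\big].$$
Then
$$p'=cSp+c\sum_i(1-2D_{ii})\,\xi_i\,\phi(w_i),\qquad|v'|^2=c^2|DWv|^2+c^2\sum_i(1-2D_{ii})\,\phi(w_i)^2 .\tag{7}$$

**A regular event.** Split the row indices into two fixed halves whose sizes differ by at most one. Let $\mathcal G$ be the event that, for each half $J$, all eigenvalues of $\sum_{i\in J}D_{ii}\xi_i\xi_i^T$ lie in $[n/8,3n/8]$. Bernstein's inequality, applied entrywise, gives $\Pr[\mathcal G^c]\le Ce^{-n/C}$. On $\mathcal G$ we have $u_i=D_{ii}S^{-1}\xi_i$, so
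$$DU=U,\qquad|u_i|\le2r_i/\sqrt n,\qquad\|U_J\|_{\rm op}^2\le3/4,$$
where $U_J$ consists of the rows in $J$.

Condition on a value of $(D,\Xi_j)$ in $\mathcal G$. Each $w_i$ is then Gaussian, with mean $\mu_i=\Xi_{j-1}^Tu_i$ and covariance $(1-|u_i|^2)I$.

**One row.** We claim that for $w\sim\mathcal N(\mu_i,s^2I)$ with $1/2\le s\le1$, and for $1\le l\le q$,
$$E|\phi(w)|^l\le Cr_i^{l+1}\theta\,(\kappa M)^l,\qquad|E\phi(w)|\le Cr_i^3\,\theta M/\sqrt n .\tag{8}$$
Let $e=h/|h|$ and $\alpha=|h|+e\cdot\Delta\ge1/4$. Decompose $w=Ze+w^\perp$, and put
$$G=w^\perp\cdot\Delta/\alpha,\qquad Q=w^\perp\cdot v,\qquad\nu=EZ .$$
The variable $Z$ is independent of $(G,Q)$. The two signs in $\phi$ differ when $Z$ lies between $0$ and $-G$. Since layer $j-1$ is good,
$$|\nu|\le\frac{Cr_i}{\sqrt n},\qquad|EG|\le\frac{Cr_i\omega}{\sqrt n},\qquad|EQ|\le\frac{Cr_iM}{\sqrt n}.\tag{9}$$
The standard deviations of $G$ and $Q$ are at most $C\theta$ and $\kappa M$. Because $n^{-1/2}\le\kappa$, every fixed moment norm of $G$ is at most $Cr_i\theta$, and every fixed moment norm of $Q$ is at most $Cr_i\kappa M$. The density of $Z$ is at most $1$, so
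$$E|\phi(w)|^l\le E\big[|G|\,(|Q|+|G||v|)^l\big].$$
This proves the first bound in (8).

For the second, write $E\phi(w)=E\,\Theta(G,Q,\nu)$, where
$$\Theta(G,Q,\nu)=\int_{\min(0,-G)}^{\max(0,-G)}(Q+t\,e\cdot v)\,\varphi_s(t-\nu)\,dt$$
and $\varphi_s$ is the $\mathcal N(0,s^2)$ density. This function is locally Lipschitz, with
$$|\partial_G\Theta|\le|Q|+|G||v|,\qquad|\partial_Q\Theta|\le|G|,\qquad|\partial_\nu\Theta|\le C|G|(|Q|+|G||v|).$$
If $\mu_i$ is replaced by $0$, then $E\phi(w)=0$, because $\phi$ is odd almost everywhere. Move the mean linearly from $0$ to $\mu_i$. The moment bounds hold along this path, so (9) gives
$$|E\phi(w)|\le\frac{Cr_i}{\sqrt n}\big(\omega\,r_i\kappa M+M\,r_i\theta+r_i^2\theta\kappa M\big).$$
Since $\omega\kappa=\theta$, this proves (8).

**Summing the rows.** The rows are dependent, but $\phi$ involves only their projections onto $\operatorname{span}(h,\Delta,v)$. Choose an orthonormal basis of this span, which has at most three elements. The coordinates of $(w_i)_{i\in J}$ along different basis vectors are independent Gaussian vectors, each with covariance $I-U_JU_J^T$.

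This covariance has eigenvalues at most $1$ and determinant at least $4^{-m}$. The joint density of the projected rows in $J$ is therefore at most $8^m$ times that of independent rows $\mathcal N(\mu_i,I)$. Up to a constant, we may bound moments of a sum over $J$ as though its rows were independent.

Apply Rosenthal's inequality and (8) with $s=1$ to each half, and then integrate over the $r_i$. This gives
$$\Big\|\mathbf 1_{\mathcal G}\,c\sum_i(1-2D_{ii})\xi_i\phi(w_i)\Big\|_{L^q}\le C\theta M+C\kappa M\Big(\sqrt\theta+\frac{(n\theta)^{1/q}}{\sqrt n}\Big)\le C\sqrt\lambda\,M,$$
$$\Big\|\mathbf 1_{\mathcal G}\,c^2\sum_i\phi(w_i)^2\Big\|_{L^{q/2}}\le C\kappa^2M^2\Big(\theta+\sqrt{\theta/n}+\frac{(n\theta)^{2/q}}n\Big)\le C\lambda\kappa^2M^2 .$$
The mean of the first sum depends only on the marginal laws of the rows. By (8) with $s^2=1-|u_i|^2$, that mean has norm at most $C\theta M$.

**Completing the estimate.** Put $R_1=c^2|D\widetilde Wv|^2-|v|^2$. This is a centered average of $n$ independent terms, so it satisfies the stated bound. On $\mathcal G$,
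$$|DWv|^2=|p|^2+|D\widetilde Wv|^2-|U^T\widetilde Wv|^2 .$$
By (7), the remainder $R_2$ satisfies, on $\mathcal G$,
$$|R_2|\le\frac2n|p|^2+\frac2n|U^T\widetilde Wv|^2+c^2\sum_i\phi(w_i)^2 .$$
The middle term has the law of $2|v|^2\chi_m^2/n$, whose $L^{q/2}$ norm is at most $C\lambda\kappa^2M^2$.

To handle $\mathcal G^c$, use $|Wv|\le|p|+|\widetilde Wv|$. Every fixed moment norm of the first sum in (7) is at most $Cn^CM$, and every fixed moment norm of $R_2$ is at most $Cn^CM^2$. By Cauchy–Schwarz, their contributions on $\mathcal G^c$ are at most $Cn^{-2}M\le C\lambda M$ and $Cn^{-2}M^2\le C\lambda\kappa^2M^2$. Combining these bounds with (3) and (7) proves the proposition. ∎

## C Proofs of the Limit Laws

We first describe the image of a norm ball. For $X=B(x,t/\gamma)$ we have $\omega=t$ and $\rho=t/\sqrt{k_*}$. Suppose that
$$k_*\to\infty,\qquad L/N\to0,\qquad tL\big(k_*^{-1/2}+\sqrt{L/N}\big)\to0.\tag{10}$$
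The Gaussian Poincaré inequality gives $\operatorname{Var}\|\xi\|_*\le\beta^2$. Thus $\|\Xi_0^Tu\|_*/\gamma\to|u|$ in probability for each $u\in\mathbb R^m$. These functions are seminorms on a fixed finite-dimensional space, so a finite net makes the convergence uniform on the sphere.

The support function of $T(X)-F(x)$ is $u\mapsto(t/\gamma)\|\Xi_0^T\Lambda^Tu\|_*$, and $\Lambda\to I$ in probability. Theorem 4(b) now shows that for each $\eta>0$, with probability tending to one,
$$F(x)+(1-\eta)t\,\mathbb B\ \subseteq\ F\big(B(x,t/\gamma)\big)\ \subseteq\ F(x)+(1+\eta)t\,\mathbb B.\tag{11}$$

*Proof of Corollary 5.* Condition (10) holds for every fixed $t>0$. By (6), $F(x)$ converges in law to a standard Gaussian vector.

Let $\Gamma$ be the Euclidean distance from $F(x)$ to the set of outputs with a different prediction. For $m=1$, it is $|F(x)|$. For $m\ge2$, it is the gap between the two largest coordinates divided by $\sqrt2$. By (11), with probability tending to one, the prediction changes within $B(x,t/\gamma)$ if $\Gamma<(1-\eta)t$ and does not change if $\Gamma>(1+\eta)t$. The limit law of $\Gamma$ is continuous, so $\gamma r_F(x)$ has the same limit.

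For $m=1$, let $r'\ge r_F(x)$ be the distance to a change of prediction along the steepest line for $T$ through $x$. Theorem 4(a), applied to $F$ and $-F$, shows that the two points of this line at distance $t/\gamma$ have values $F(x)\pm t+o_P(1)$. Hence $\gamma r'\Rightarrow|Z|$ as well. Two ordered sequences of random variables with the same almost surely positive limit law have ratio tending to one in probability. ∎

*Proof of Corollary 6.* The function $\psi$ is increasing and concave, with $\psi(0)=0$, $\psi(2)=1$, and $\psi(s)<s$ for $s>0$. Thus $s_j$ decreases to zero. Near zero,
$$\psi(s)=s-\frac{2\sqrt2}{3\pi}s^{3/2}+O(s^{5/2}),$$
so $s_{j+1}^{-1/2}-s_j^{-1/2}\to\sqrt2/(3\pi)$. This gives the known rate $\sqrt{2s_j}\sim3\pi/j$ (Hayou et al., 2019).

Since $A$ is independent of $h_L$, Proposition 9 below shows that
$$\Gamma:=|F(x)-F(x')|/\sqrt{2s_L}\Rightarrow\chi_m .$$
Fix $u>0$ and take $t=u\sqrt{2s_L}/2$. Then $tL$ is bounded, so (10) holds. Apply (11) at both $x$ and $x'$. With probability tending to one, the two images intersect if $\Gamma<(1-\eta)u$ and are disjoint if $\Gamma>(1+\eta)u$. The limit law follows. ∎

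**Proposition 9.** *Under the assumptions of Corollary 6, $\ |h_L(x)-h_L(x')|^2=(1+o_P(1))\,2s_L$.*

*Proof.* Apply one layer to unit vectors with inner product $1-s$, where $s>0$, and call the outputs $v,v'$. Each quantity in the following table is an average of at least $N$ independent terms. The second mean is the arc-cosine formula of Cho & Saul (2009). The variance bounds use that $\sigma$ is 1-Lipschitz.

| Quantity | Mean | Variance |
|---|---|---|
| $\lvert v\rvert^2$ and $\lvert v'\rvert^2$ | $1$ | $O(1/N)$ |
| $\lvert v-v'\rvert^2$ | $2\psi(s)\ge s$ | $O(s^2/N)$ |
| $\lvert v\rvert^2-\lvert v'\rvert^2$ | $0$ | $O(s/N)$ |

One minus the cosine of the new angle is
$$\hat s=\frac{|v-v'|^2-(|v|-|v'|)^2}{2|v||v'|}.$$
The table therefore gives $E\min\{1,|\log(\hat s/\psi(s))|\}=O(N^{-1/2})$, uniformly in $s$. We take the minimum to be $1$ when the logarithm is undefined.

Let $\hat s_j$ be one minus the cosine of the angle between $h_j(x)$ and $h_j(x')$. Monotonicity and concavity imply $|\log\psi(s)-\log\psi(s')|\le|\log s-\log s'|$. The logarithmic errors thus accumulate at most additively. Since $L=o(\sqrt N)$,
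$$\max_{j\le L}|\log(\hat s_j/s_j)|=o_P(1).\tag{12}$$

It remains to compare the lengths. The difference $b_j=|h_j(x)|^2-|h_j(x')|^2$ is a martingale with $b_0=0$. Its next increment has conditional variance at most
$$\frac CN\big(|h_j(x)|+|h_j(x')|\big)^2\,|h_j(x)-h_j(x')|^2 .$$
Stop the martingale when either length leaves $[1/2,2]$ or when $\hat s_j>2s_j$. By (6) and (12), this happens by time $L$ with probability $o(1)$. Before stopping, the variance bound is at most $C(b_j^2+s_j)/N$. Since $\sum_js_j<\infty$ and $L\le N$, the stopped martingale has second moment $O(1/N)$. Consequently
$$\big(|h_L(x)|-|h_L(x')|\big)^2=O_P(1/N)=o_P(s_L),$$
where the last step uses $s_L\asymp L^{-2}$ and $L=o(\sqrt N)$. The claim follows from (6), (12) and the identity
$$|h_L(x)-h_L(x')|^2=\big(|h_L(x)|-|h_L(x')|\big)^2+2|h_L(x)|\,|h_L(x')|\,\hat s_L .\qquad∎$$
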